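# THE SAMPLE-SIZE COST OF SIGNED RANKS IN INFERENCE FOR SHAPE

Claude

*Autonomous unpublished manuscript*

The signed-rank tests for sphericity of Hallin and Paindaveine [*Ann. Statist.* **34** (2006) 2707–2756] are efficient to first order. We ask how many observations are lost by using only signs and ranks, in fixed dimension $k\ge2$, with specified center and under contiguous alternatives. At the power-exponential radial density $\exp(-r^{2\eta})$, the signs and ranks of $n$ observations are equivalent, up to a Le Cam distance $O(\sqrt{\log n}/n)$, to $n-d_n$ observations with unknown scale, where $d_n=\lfloor4\eta^2\log n/(k(k+2\eta))\rfloor$. Hence, in average power over a sphere of local alternatives, every signed-rank test loses at least $d_n-O(\sqrt{\log n})$ observations to the optimal parametric test, which is John's test in the Gaussian case. The statistics of Hallin and Paindaveine attain this bound with exact critical values, but lose a number of order $\log^2n$ with chi-square critical values. At every other radial density satisfying our smoothness and integrability assumption, there is a decision problem with bounded loss in which signed ranks cost at least a multiple of $\sqrt n$ observations.

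## 1. Introduction.

1.1. *How efficient are signed ranks?* Hallin and Paindaveine [8] test sphericity by means of the directions of the observations and the ranks of their distances from the center. Their tests are distribution-free. With suitable scores they also have, at a chosen radial density, the same limiting local power as the best parametric tests with unspecified scale. Paindaveine [14] further showed that the Gaussian-score version is at least as Pitman-efficient as the kurtosis-adjusted test of John [11] at all radial densities where the two can be compared.

These are first-order statements. So are the general theory behind them [9] and, as far as we know, its later developments (see, e.g., [7, 10]). They show that ranks waste $o(n)$ observations. They do not say how many, or whether another signed-rank procedure could waste fewer. The question has a practical side: in Table 4 of [8], with 25 bivariate Gaussian observations, the Gaussian-score test has size 0.017 at nominal level 0.05, and power 0.41 where John's test has 0.60.

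We answer it for fixed $k$, specified center and contiguous alternatives. In the Gaussian case, signs and ranks cost
$$\frac{4}{k(k+2)}\log n+O(\sqrt{\log n})$$
observations. The same number applies, with an error $O(\sqrt{\log n}/n)$ in risk, to all local decision problems with bounded loss. A similar result holds at every power-exponential density. Within the smooth class of Section 4, these densities are the only ones with so small a cost. At all others, Student densities included, some decision problem makes the cost at least of order $\sqrt n$.

The closest earlier results are univariate. Albers, Bickel and van Zwet [1] and Bickel and van Zwet [3] obtained the deficiencies of linear rank tests for location. They identified the role of the summed variances of the ordered scores, which is of order $\log\log n$ for normal scores. That exponential scores give $\log n$ instead is classical; see Cox [4]. The same sum determines our constant. Our results, however, concern a multiparameter experiment as a whole, rather than particular tests.

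Measuring the value of observations by distances between experiments is an idea of Le Cam [12]. Mammen [13] applied it to exponential families through Edgeworth expansions of sufficient statistics, and we borrow that device. The quantity responsible for the order $\sqrt n$ is the fluctuation of observed information, familiar from Efron [5] and Efron and Hinkley [6].

1.2. *Two experiments for shape.* Let $\mathbf X_1,\mathbf X_2,\dots$ be i.i.d. in $\mathbb R^k$, with density proportional to $f((\mathbf x'\boldsymbol\Sigma^{-1}\mathbf x)^{1/2})$. The center is specified and taken to be the origin. As in [8], any null value of the shape reduces to $\mathbf I_k$ by a linear transformation. Fix $\rho>0$ and consider the local alternatives
$$\boldsymbol\Sigma^{-1}\propto\mathbf I_k-n^{-1/2}\mathbf H,\qquad \mathbf H=\mathbf H',\quad\operatorname{tr}\mathbf H=0,\quad\|\mathbf H\|\le\rho,\tag{1.1}$$
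where $\|\cdot\|$ is the Frobenius norm. We compare two experiments indexed by $\mathbf H$:

(a) in $\mathcal R^{(n)}$, one observes the signs $\mathbf U_i:=\mathbf X_i/|\mathbf X_i|$ and the ranks $R_i$ of the $|\mathbf X_i|$, for $i\le n$;

(b) in $\mathcal E^{(n)}_m$, one observes $\mathbf X_1,\dots,\mathbf X_m$ up to a common positive factor.

Neither depends on the proportionality constant in (1.1). Procedures in $\mathcal R^{(n)}$, possibly randomized, are called *signed-rank procedures*. Procedures in $\mathcal E_m^{(n)}$ are the scale-invariant ones. Both kinds may use the knowledge of $f$.

For experiments $\mathcal A=(\mathrm P_{\mathbf H})$ and $\mathcal B=(\mathrm Q_{\mathbf H})$, let $\delta(\mathcal A,\mathcal B)$ be the infimum of $\sup_{\mathbf H}\|T\mathrm P_{\mathbf H}-\mathrm Q_{\mathbf H}\|_{\rm TV}$ over Markov kernels $T$. For a loss bounded by one, any risk function available in $\mathcal B$ can be reproduced in $\mathcal A$ to within this amount. The Le Cam distance is $\Delta(\mathcal A,\mathcal B):=\max\{\delta(\mathcal A,\mathcal B),\delta(\mathcal B,\mathcal A)\}$.

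1.3. *Outline of the paper.* Section 2 compares the two experiments at power-exponential densities. Section 3 gives the lower bound for tests and shows which tests attain it. Section 4 treats the other smooth densities. Technical proofs are in the Appendix.

1.4. *Notation.* Unless otherwise stated, expectations and norms $\|\cdot\|_p$ are taken under $\boldsymbol\Sigma=\mathbf I_k$. The signs, the ranks and the ordered distances are then independent, and the signs are uniform on the sphere. The letter $C$ denotes constants that do not depend on $n$, $m$ or $\mathbf H$, and all bounds are for $n$ large enough. We put
$$\varepsilon_n:=\sqrt{\log n}/n,\qquad q:=k(k+1)/2-1,$$
and write $p_{q,\lambda}$ for the density of the noncentral chi-square law $\chi^2_q(\lambda)$.

Let $\mathbf M=(\mathbf M_2',\mathbf M_4')'$ list an orthonormal basis of the spherical harmonics of degrees two and four. Its components span the even polynomials of degree at most four with mean zero on the sphere. The block $\mathbf M_2$ has dimension $q$ and satisfies
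$$\mathbf M_2(\mathbf u)'\mathbf M_2(\mathbf v)=\tfrac12k(k+2)\big((\mathbf u'\mathbf v)^2-1/k\big).\tag{1.2}$$
Vectors $\mathbf z=(\mathbf z_2',\mathbf z_4')'$ are partitioned in the same way.

## 2. Power-exponential densities.

2.1. *Scores and weights.* In Sections 2 and 3, $f(r)=\exp(-r^{2\eta})$ with $\eta>0$ fixed. The Gaussian case is $\eta=1$. Under $\boldsymbol\Sigma=\mathbf I_k$, the variables $G_i:=|\mathbf X_i|^{2\eta}$ are gamma with shape $\gamma:=k/(2\eta)$. Put
$$s_0:=\mathrm EG_1^2=\frac{k(k+2\eta)}{4\eta^2},\qquad t_0:=\mathrm EG_1^3,\qquad d_n:=\Big\lfloor\frac{\log n}{s_0}\Big\rfloor .$$

Choose the constant in (1.1) so that $h(\mathbf u):=1-(\mathbf u'\boldsymbol\Sigma^{-1}\mathbf u)^\eta$ has mean zero on the sphere. The likelihood ratio of the complete sample is proportional to $\exp\sum_iG_ih(\mathbf U_i)$. Taylor's formula gives
$$h=n^{-1/2}\boldsymbol\vartheta'\mathbf M+h_*,\qquad\mathrm Eh_*(\mathbf U_1)=0,\qquad\sup|h_*|\le Cn^{-3/2}.\tag{2.1}$$
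Here $\boldsymbol\vartheta=(\boldsymbol\vartheta_\circ',\mathbf 0')'+O(n^{-1/2})$, with $\boldsymbol\vartheta_\circ'\mathbf M_2(\mathbf u)=\eta\,\mathbf u'\mathbf H\mathbf u$. The map $\mathbf H\mapsto\boldsymbol\vartheta_\circ$ is a multiple of an isometry, and
$$\lambda:=s_0|\boldsymbol\vartheta_\circ|^2=\frac{k+2\eta}{2(k+2)}\|\mathbf H\|^2$$
is the noncentrality parameter found in [8].

For weights $\mathbf v=(v_i)$, define
$$\mathbf Z(\mathbf v):=n^{-1/2}\sum_iv_i\mathbf M(\mathbf U_i),\qquad s(\mathbf v):=\frac1n\sum_iv_i^2,\qquad t(\mathbf v):=\frac1n\sum_iv_i^3.$$
In $\mathcal E_m^{(n)}$ we use the weights $w_i:=m\gamma G_i/\sum_{j\le m}G_j$.

In $\mathcal R^{(n)}$ we relabel the signs in order of increasing distance and use deterministic weights. Let $\mathbf G$ be the vector of order statistics of $G_1,\dots,G_n$. The *exact scores* are $\mathbf b:=\mathrm E\mathbf G$. The *approximate scores* $a_j$ are the gamma quantiles of order $j/(n+1)$; up to a constant factor, they are the scores of [8]. Let $\bar{\mathbf a}$ be the orthogonal projection of $\mathbf b$ on the line spanned by $\mathbf a$.

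LEMMA 2.1. *Let $\mathbf C$ be the covariance matrix of $\mathbf G$. Then $|\mathbf a-\mathbf b|=O(1)$, the largest eigenvalue of $\mathbf C$ is $O(1)$, and*
$$\operatorname{tr}\mathbf C=\log n+O(\sqrt{\log n}),\qquad\mathrm E|\mathbf G-\mathbf b|^{12}=O(\log^6n).$$

PROOF. See Appendix (Section A.1). □

2.2. *Equivalence of experiments.* For complex $\boldsymbol\zeta$, put $\kappa(\boldsymbol\zeta):=\mathrm E(\boldsymbol\zeta'\mathbf M(\mathbf U_1))^3$. Let $\nu_{s,t}$ be the signed measure with
$$\int e^{\boldsymbol\zeta'\mathbf z}\,\nu_{s,t}(d\mathbf z)=e^{s\boldsymbol\zeta'\boldsymbol\zeta/2}\Big(1+\frac{t\,\kappa(\boldsymbol\zeta)}{6\sqrt n}\Big).$$
Its density is that of $\mathcal N(\mathbf 0,s\mathbf I)$ multiplied by $1+n^{-1/2}tP_s(\mathbf z)$, where $P_s$ is an odd polynomial of degree at most three. In particular,
$$\nu_{s,t}(|\mathbf z_2|^2>cs)=\mathrm P[\chi^2_q>c].\tag{2.2}$$
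Let $\mathrm Q_{s,\mathbf H}$ be $e^{\boldsymbol\vartheta'\mathbf z}\nu_{s,t_0}(d\mathbf z)$, normalized to have total mass one.

LEMMA 2.2. *Fix $A>1$. Let $m\le2n$, and let the deterministic vectors $\mathbf v,\mathbf v^*\in\mathbb R^m$ satisfy*
$$\max|v_i|\le n^{1/8},\qquad\sum v_i^4\le An,\qquad\#\{i:A^{-1}\le v_i\le A\}\ge n/A,$$
*together with $|\mathbf v^*-\mathbf v|\le A$ and $\mathbf v'(\mathbf v^*-\mathbf v)=0$. Then the measure*
$$B\mapsto\mathrm E\big[e^{\boldsymbol\vartheta'\mathbf Z(\mathbf v^*)}I[\mathbf Z(\mathbf v)\in B]\big]$$
*is within $C/n$ of $e^{\boldsymbol\vartheta'\mathbf z}\nu_{s(\mathbf v),t(\mathbf v)}(d\mathbf z)$ in total variation, uniformly over such vectors.*

PROOF. See Appendix (Section A.2). □

LEMMA 2.3. *The following hold uniformly in $\|\mathbf H\|\le\rho$ and $|m-n|\le\sqrt n$.*

(i) *The likelihood ratio of $\mathcal E^{(n)}_m$ is within $O(1/n)$, in $L^1$, of $e^{\boldsymbol\vartheta'\mathbf Z(\mathbf w)}/\mathrm Ee^{\boldsymbol\vartheta'\mathbf Z(\mathbf w)}$. The law of $\mathbf Z(\mathbf w)$ under $\mathbf H$ is within $O(1/n)$ of $\mathrm Q_{s_0m/n,\mathbf H}$ in total variation.*

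(ii) *The likelihood ratio of $\mathcal R^{(n)}$ is within $O(\varepsilon_n)$, in $L^1$, of $e^{\boldsymbol\vartheta'\mathbf Z(\mathbf b)}/\mathrm Ee^{\boldsymbol\vartheta'\mathbf Z(\mathbf b)}$. The laws of $\mathbf Z(\mathbf b)$ and $\mathbf Z(\bar{\mathbf a})$ under $\mathbf H$ are within $O(\varepsilon_n)$ of $\mathrm Q_{s_n,\mathbf H}$, where $s_n:=s_0(n-d_n)/n$.*

PROOF. See Appendix (Section A.3). □

The main result follows.

PROPOSITION 2.1. *Let $k\ge2$, $\eta>0$ and $\rho>0$ be fixed, and let $f(r)=\exp(-r^{2\eta})$. Then*
$$\Delta\big(\mathcal R^{(n)},\mathcal E^{(n)}_{n-d_n}\big)=O\Big(\frac{\sqrt{\log n}}n\Big),\qquad d_n=\Big\lfloor\frac{4\eta^2\log n}{k(k+2\eta)}\Big\rfloor.$$

PROOF. Replace the likelihood ratios by their approximations in Lemma 2.3. This moves each experiment by $O(\varepsilon_n)$ and makes $\mathbf Z(\mathbf w)$ and $\mathbf Z(\mathbf b)$ sufficient. For $m=n-d_n$, the laws of these two statistics are within $O(\varepsilon_n)$ of the same measure $\mathrm Q_{s_n,\mathbf H}$. □

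The next section shows that removing $r$ observations lowers power by an amount of order $r/n$. The error in Proposition 2.1 thus corresponds to $O(\sqrt{\log n})$ observations, which is negligible beside $d_n$.

## 3. Tests for sphericity.

3.1. *The parametric benchmark.* Fix $\alpha\in(0,1)$, and let $c_\alpha$ be the upper $\alpha$-quantile of $\chi^2_q$. Consider the optimal parametric statistic of [8], Section 3.2, computed from $m$ observations with the null maximum likelihood estimator of scale. By (1.2), it equals
$$Q_m:=\frac{n\,|\mathbf Z_2(\mathbf w)|^2}{m\,s_0}.$$
For $\eta=1$ this is John's statistic. Let $\pi_m(\mathbf H)$ be the probability under (1.1) that $Q_m>c_\alpha$.

PROPOSITION 3.1. *Let $f(r)=\exp(-r^{2\eta})$. Uniformly in $\|\mathbf H\|\le\rho$ and $|m-n|\le\sqrt n$:*

(i) *$\pi_m(\mathbf 0)=\alpha+O(1/n)$, and*
$$\pi_m(\mathbf H)=\pi_n(\mathbf H)-\lambda\,p_{q+2,\lambda}(c_\alpha)\,\frac{n-m}n+O(1/n);$$

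(ii) *the test that rejects when $Q_n$ exceeds its conditional null upper $\alpha$-quantile, given the distances, has level $\alpha$ under every spherical density, and its power is $\pi_n(\mathbf H)+O(1/n)$.*

PROOF. See Appendix (Section A.4). □

By (ii), exact validity under all spherical densities costs only a bounded number of observations. The logarithmic loss below is therefore due to the use of ranks.

3.2. *A lower bound for all signed-rank tests.* Write $\operatorname{av}$ for the uniform average over the sphere $\|\mathbf H\|=\rho$ of traceless symmetric matrices.

PROPOSITION 3.2. *Let $f(r)=\exp(-r^{2\eta})$. There is a constant $C$ such that every signed-rank test $\phi$ of level $\alpha$, based on $n$ observations, satisfies*
$$\operatorname{av}\mathrm E_{\mathbf H}[\phi]\le\operatorname{av}\pi_{n-d_n}(\mathbf H)+C\varepsilon_n.$$

PROOF. See Appendix (Section A.4). □

In view of Proposition 3.1(i), every signed-rank test loses at least $d_n-O(\sqrt{\log n})$ observations in average power. No linear or quadratic structure is assumed of $\phi$.

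3.3. *The tests of Hallin and Paindaveine.* By (1.2), the signed-rank statistic (4.7) of [8] is $\widetilde Q:=|\mathbf Z_2(\mathbf a)|^2/s_0$. For $\eta=1$ it is their van der Waerden statistic. They compare it with $c_\alpha$ and mention exact critical values as an option. The two choices have losses of different orders.

PROPOSITION 3.3. *Let $f(r)=\exp(-r^{2\eta})$. Uniformly in $\|\mathbf H\|\le\rho$:*

(i) *with its exact critical value, the test based on $\widetilde Q$ has power $\pi_{n-d_n}(\mathbf H)+O(\varepsilon_n)$; the critical value $c_\alpha s(\mathbf a)/s_0$ gives the same expansion, with size $\alpha+O(1/n)$;*

(ii) *the test that rejects when $\widetilde Q>c_\alpha$ has rejection probability*
$$\pi_n(\mathbf H)-(1+o(1))\,c_\alpha\,p_{q,\lambda}(c_\alpha)\,\frac{\log^2n}{2s_0n}.$$

PROOF. See Appendix (Section A.4). □

Part (i) shows that Proposition 3.2 is sharp. By part (ii), the chi-square version is conservative for large $n$, and at a fixed $\mathbf H\ne\mathbf 0$ it loses
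$$(1+o(1))\,\frac{c_\alpha\,p_{q,\lambda}(c_\alpha)}{\lambda\,p_{q+2,\lambda}(c_\alpha)}\,\frac{\log^2n}{2s_0}$$
observations. This loss can be reduced to $d_n$, and to leading order no further.

For $k=2$, $\eta=1$ and $n=25$, one finds $s(\mathbf a)/s_0=0.774$. The chi-square approximation then suggests a size of $0.05^{1/0.774}=0.021$, which accounts for most of the discrepancy quoted in Section 1.1.

## 4. Other radial densities.

Let $Y_i:=\log|\mathbf X_i|$, $\varrho(y):=-\log f(e^y)$ and $\psi:=\varrho'$.

ASSUMPTION (A). The function $f$ is positive and has a finite positive limit at the origin. The function $\varrho$ is of class $C^4$ and, for some $\epsilon>0$, the envelope
$$\Psi(y):=\max_{1\le j\le4}\ \sup_{|x|\le\epsilon}|\varrho^{(j)}(y+x)|$$
satisfies $\mathrm Ee^{\epsilon\Psi(Y_1)}<\infty$.

All power-exponential and all Student densities satisfy this assumption.

Fix $\mathbf H\neq\mathbf 0$ in (1.1), and put $\lambda:=\mathrm E[\psi^2(Y_1)]\,\|\mathbf H\|^2/(2k(k+2))$, which extends the earlier definition. Consider a decision problem with the three parameter values $-\mathbf H$, $\mathbf 0$ and $\mathbf H$. The statistician may abstain, with gain zero, or announce a number $z\in[-A,A]$, with respective gains
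$$-e^{z},\qquad2e^{-\lambda/2},\qquad-e^{-z}.\tag{4.1}$$
The *total gain* of a procedure is the sum of its three expected gains.

PROPOSITION 4.1. *Let $k\ge2$, and let $f$ satisfy Assumption* (A) *without being of the form $c\exp(-c'r^{2\eta})$. Then there are positive constants $A$, $c_1$, $c_2$ with the following property. For large $n$, some scale-invariant procedure based on $\lceil n-c_1\sqrt n\rceil$ observations has a total gain exceeding that of every signed-rank procedure based on $n$ observations by at least $c_2n^{-1/2}$.*

PROOF. See Appendix (Section A.5). □

Problem (4.1) is designed to reward knowledge of the observed information. The radial part of that information is a function of the ordered distances, so ranks discard it. At power-exponential densities, the estimation of scale absorbs it anyway. We do not claim that ordinary tests lose $\sqrt n$ observations; the reasoning of [2] suggests that they lose far fewer.

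PROPOSITION 4.2. *Let $k\ge2$ and $\rho>0$ be fixed, and let $f$ satisfy Assumption* (A). *If $f$ is power-exponential, then $\delta(\mathcal R^{(n)},\mathcal E_n^{(n)})$ is of exact order $(\log n)/n$. Otherwise it is bounded below by a positive multiple of $n^{-1/2}$, and this order is exact for Student densities.*

PROOF. See Appendix (Section A.5). □

## APPENDIX

**A.1. Proof of Lemma 2.1.** Let $N:=n+1$ and $j^*:=\min(j,N-j)$. Denote by $\Upsilon_1<\dots<\Upsilon_n$ uniform order statistics, and put $\Lambda_j:=\operatorname{logit}\Upsilon_j-\operatorname{logit}(j/N)$. Then $\Lambda_j$ is distributed as $\log(\Gamma_j/j)-\log(\Gamma'_{N-j}/(N-j))$, for independent gamma variables with the indicated shapes. Hence $\|\Lambda_j\|_p\le C_p/\sqrt{j^*}$ for every $p<\infty$.

Suppose that $F\in C^1(0,1)$ satisfies
$$u(1-u)|F'(u)|\le C/(1+|\operatorname{logit}u|).\tag{A.1}$$
Integrating on the logit scale and using $1+|x|\le(1+|y|)(1+|x-y|)$, we obtain
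$$|F(\Upsilon_j)-F(j/N)|\le\frac{C|\Lambda_j|(1+|\Lambda_j|)}{1+|\operatorname{logit}(j/N)|}.$$
Consequently,
$$\sum_j\mathrm E\big(F(\Upsilon_j)-F(j/N)\big)^2\le C\sum_{j\le N/2}\frac1{j\,(1+\log(N/j))^2}=O(1).\tag{A.2}$$

Write the gamma quantile function as $-\log(1-u)+F(u)$. The Mills ratio of the gamma law is $1+O(1/x)$ as $x\to\infty$, which gives (A.1) near $u=1$. Near $u=0$ we have $u|F'(u)|=O(u^{1/\gamma}+u)$. Thus $F$ satisfies (A.1).

We may write $\mathbf G=\mathbf e+\mathbf F$, where $\mathbf e$ is a vector of standard exponential order statistics and $F_j:=F(\Upsilon_j)$. By Rényi's representation,
$$\mathrm Ee_j=\sum_{l=N-j}^n\frac1l,\qquad\operatorname{Var}e_j=\sum_{l=N-j}^n\frac1{l^2}.$$
So $|\mathrm Ee_j+\log(1-j/N)|\le1/(N-j)$ and $\sum_j\operatorname{Var}e_j=\sum_{l\le n}1/l$. Together with (A.2), this gives $|\mathbf a-\mathbf b|=O(1)$ and $(\operatorname{tr}\mathbf C)^{1/2}=\sqrt{\log n}+O(1)$.

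The product exponential law has Poincaré constant 4, and sorting is 1-Lipschitz. The eigenvalues of $\operatorname{Cov}\mathbf e$ are therefore at most 4. Since $\operatorname{Cov}\mathbf F$ has bounded trace, the eigenvalues of $\mathbf C$ are bounded.

Finally, the gamma quantile function is Lipschitz on the logit scale. The $j$th coordinate of $\mathbf G-\mathbf b$ thus has $L^{12}$ norm at most $C/\sqrt{j^*}$. Minkowski's inequality yields $\big\||\mathbf G-\mathbf b|^2\big\|_6\le C\log n$. □

**A.2. Proof of Lemma 2.2.** Let $\chi(\boldsymbol\zeta):=\mathrm Ee^{\boldsymbol\zeta'\mathbf M(\mathbf U_1)}$. We first show that, for some $\omega>0$,
$$|\chi(\mathbf x+i\mathbf y)|\le\chi(\mathbf x)(1+|\mathbf y|^2)^{-\omega}\qquad\text{for }|\mathbf x|\le1\text{ and all real }\mathbf y.\tag{A.3}$$

We use van der Corput's estimate ([15], Chapter VIII, Section 2.2). If a partial derivative of order $l\ge1$ of a real phase $\varphi$ is bounded away from zero on the compact support of a smooth amplitude $g$, then $|\int e^{i\tau\varphi}g|\le C|\tau|^{-1/l}\|g\|_{C^1}$, uniformly over phases bounded in $C^{l+1}$.

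For each unit vector $\mathbf y$, the function $\mathbf y'\mathbf M$ is analytic and nonconstant on the sphere, which is connected. At every point it therefore has a nonzero derivative of some positive order. Compactness and a partition of unity give a uniform polynomial decay of $|\chi(\mathbf x+i\mathbf y)|$, and hence (A.3) for large $|\mathbf y|$. For small $|\mathbf y|$, (A.3) holds because the tilted laws of $\mathbf M$ have uniformly nonsingular covariances. On the remaining compact set, $|\chi(\mathbf x+i\mathbf y)|<\chi(\mathbf x)$, and it suffices to decrease $\omega$.

The Laplace transform of the measure in the lemma, at $\boldsymbol\zeta=\mathbf x+i\mathbf y$ with $|\mathbf x|\le1$, is $\prod_j\chi(\boldsymbol\zeta_j)$, where $\boldsymbol\zeta_j:=n^{-1/2}(v_j^*\boldsymbol\vartheta+v_j\boldsymbol\zeta)$. By (A.3), its modulus is at most
$$C\big(1+|\mathbf y|^2/(A^2n)\big)^{-\omega n/A}.$$
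Its integral over $|\mathbf y|>n^{1/8}$ is thus $O(1/n)$. The same holds for the transform of the approximating measure, since $s(\mathbf v)\ge A^{-3}$.

For $|\mathbf y|\le n^{1/8}$ we have $\max|\boldsymbol\zeta_j|\le Cn^{-1/4}$, so
$$\log\chi(\boldsymbol\zeta_j)=\tfrac12\boldsymbol\zeta_j'\boldsymbol\zeta_j+\tfrac16\kappa(\boldsymbol\zeta_j)+O(|\boldsymbol\zeta_j|^4).$$
The orthogonality assumption and the Cauchy–Schwarz inequality give
$$\begin{aligned}\sum\boldsymbol\zeta_j'\boldsymbol\zeta_j&=s(\mathbf v)(\boldsymbol\vartheta+\boldsymbol\zeta)'(\boldsymbol\vartheta+\boldsymbol\zeta)+O(1/n),\\ \sum\kappa(\boldsymbol\zeta_j)&=n^{-1/2}t(\mathbf v)\kappa(\boldsymbol\vartheta+\boldsymbol\zeta)+O((1+|\mathbf y|)^2/n),\\ \sum|\boldsymbol\zeta_j|^4&=O((1+|\mathbf y|)^4/n).\end{aligned}$$
On this range, the two transforms therefore differ by at most $Cn^{-1}(1+|\mathbf y|)^6e^{-s(\mathbf v)|\mathbf y|^2/2}$.

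By Fourier inversion, the two densities differ at $\mathbf z$ by at most $Cn^{-1}e^{-\mathbf x'\mathbf z}$. Take $\mathbf x=\mathbf z/|\mathbf z|$ and integrate. □

**A.3. Proof of Lemma 2.3.** Both $\mathbf w$ and $\mathbf b$ are conditional expectations of the gamma variables, suitably ordered; in particular, $w_i=\mathrm E[G_i|\mathbf w]$. Let $\mathbf v$ be either of them. For any function $\xi$ on the sphere with mean zero and bounded by a given constant, Jensen's inequality gives
$$\mathrm E\exp\Big(n^{-1/2}\sum v_i\xi(\mathbf U_i)\Big)\le\mathrm E\exp\Big(n^{-1/2}\sum G_i\xi(\mathbf U_i)\Big)\le C.\tag{A.4}$$
Apply this to multiples of $n^{1/2}h$, $\boldsymbol\vartheta'\mathbf M$ and $n^{3/2}h_*$. By (2.1) and the Cauchy–Schwarz inequality,
$$\big\|e^{\sum v_ih(\mathbf U_i)}-e^{\boldsymbol\vartheta'\mathbf Z(\mathbf v)}\big\|_1=O(1/n).\tag{A.5}$$
Also $1\le\mathrm Ee^{\boldsymbol\vartheta'\mathbf Z(\mathbf v)}\le C$, so normalization preserves the orders of all errors below.

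(i) Put $S:=\sum w_ih(\mathbf U_i)$. Integrating out the scale shows that the likelihood ratio of $\mathcal E_m^{(n)}$ is proportional to $(1-S/(m\gamma))^{-m\gamma}$. Since $|S|\le C\sqrt n$, this differs from $e^S$ by at most $CS^2e^{2|S|}/n$. The first claim follows from (A.4) and (A.5).

The vector $\mathbf w$ satisfies the conditions of Lemma 2.2, with $\mathbf v=\mathbf v^*=\mathbf w$ and a suitable $A$, outside an event of probability $O(n^{-4})$. This follows from moment inequalities for the i.i.d. variables $G_i$. By (A.4), the exceptional event contributes $O(n^{-2})$.

Since $\mathbf w$ is independent of $\sum G_i$, each mixed moment of the $w_i$ equals the corresponding moment of the $G_i$ times $1+O(1/n)$. With $\bar s:=s_0m/n$, it follows that
$$\mathrm Es(\mathbf w)-\bar s,\qquad\mathrm E(s(\mathbf w)-\bar s)^2,\qquad\mathrm E(t(\mathbf w)-t_0)^2\qquad\text{are all }O(1/n).\tag{A.6}$$
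In total variation norm, $e^{\boldsymbol\vartheta'\mathbf z}\nu_{s,t}$ has two bounded derivatives in $s$ and is $Cn^{-1/2}$-Lipschitz in $t$, on compact subsets of $\{s>0\}$. Apply Lemma 2.2 conditionally on $\mathbf w$, expand around $(\bar s,t_0)$ and use (A.6). This proves the second claim.

(ii) Put $\xi_j:=n^{1/2}h(\mathbf U_j)$ and $D:=n^{-1/2}\boldsymbol\xi'(\mathbf G-\mathbf b)$. The $\xi_j$ are i.i.d., bounded, centered and independent of $\mathbf G$. The likelihood ratio of $\mathcal R^{(n)}$ is proportional to
$$e^{\sum b_jh(\mathbf U_j)}\,\mathrm E[e^D|\boldsymbol\xi].$$

By (A.4), every fixed exponential moment of $D$ is bounded. Conditioning on $\mathbf G$ and using Lemma 2.1, we get $\mathrm ED^{12}\le C(\log n/n)^6$. Hence
$$\Big\|\mathrm E[e^D|\boldsymbol\xi]-1-\frac{\boldsymbol\xi'\mathbf C\boldsymbol\xi}{2n}\Big\|_2\le\big\||D|^3e^{|D|}\big\|_2\le C\Big(\frac{\log n}n\Big)^{3/2}.$$
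Lemma 2.1 also gives
$$\operatorname{Var}(\boldsymbol\xi'\mathbf C\boldsymbol\xi)\le C\operatorname{tr}\mathbf C^2\le C\operatorname{tr}\mathbf C\le C\log n.$$
Thus $\mathrm E[e^D|\boldsymbol\xi]$ is within $O(\varepsilon_n)$, in $L^2$, of a constant tending to one. With (A.4) and (A.5), this proves the first claim.

Now take $\mathbf v^*=\mathbf b$, and $\mathbf v=\mathbf b$ or $\bar{\mathbf a}$. The conditions of Lemma 2.2 hold because $|\mathbf b-\bar{\mathbf a}|\le|\mathbf b-\mathbf a|=O(1)$. In both cases,
$$ns(\mathbf v)=|\mathbf b|^2+O(1)=ns_0-\operatorname{tr}\mathbf C+O(1),$$
so $s(\mathbf v)=s_n+O(\varepsilon_n)$. By the Cauchy–Schwarz inequality,
$$|t(\mathbf v)-t_0|\le C\big(\mathrm E|\mathbf v-\mathbf G|^2/n\big)^{1/2}=O(\sqrt n\,\varepsilon_n).$$
Lemma 2.2 and the Lipschitz properties used in (i) complete the proof. □

**A.4. Proofs of Propositions 3.1, 3.2 and 3.3.** Define $\Pi(s,c):=\mathrm Q_{s,\mathbf H}(|\mathbf z_2|^2>cs)$. From the explicit density of $\nu_{s,t_0}$,
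$$\Pi(s,c)=\mathrm P[\chi^2_q(\lambda s/s_0)>c]+O(n^{-1/2})$$
near $(s_0,c_\alpha)$, and the first two derivatives of the remainder are also $O(n^{-1/2})$. The derivative of $\mathrm P[\chi_q^2(\lambda)>c]$ in $\lambda$ is $p_{q+2,\lambda}(c)$. Therefore, for $x,y=O(n^{-1/2})$,
$$\Pi(s_0(1-x),c_\alpha(1+y))=\Pi(s_0,c_\alpha)-x\lambda p_{q+2,\lambda}(c_\alpha)-yc_\alpha p_{q,\lambda}(c_\alpha)+O(1/n).\tag{A.7}$$

PROOF OF PROPOSITION 3.1. By Lemma 2.3(i), $\pi_m(\mathbf H)=\Pi(s_0m/n,c_\alpha)+O(1/n)$. Part (i) follows from (2.2) and (A.7).

In (ii), validity holds because, under any spherical density, the signs are uniform and independent of the distances. Outside the exceptional event of Section A.3, Lemma 2.2 and (2.2) show that the conditional critical value of $|\mathbf Z_2(\mathbf w)|^2$ is $s(\mathbf w)(c_\alpha+O(1/n))$. Repeat the averaging argument of Section A.3(i) with the smooth function
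$$s\mapsto\int I[|\mathbf z_2|^2>c_\alpha s]\,e^{\boldsymbol\vartheta'\mathbf z}\,\nu_{s,t_0}(d\mathbf z).$$
By (A.6), the power is $\Pi(s_0,c_\alpha)+O(1/n)$. □

PROOF OF PROPOSITION 3.2. Write $\nu:=\nu_{s_n,t_0}$ and $L:=\operatorname{av}\,d\mathrm Q_{s_n,\mathbf H}/d\nu$. Put
$$\bar\phi(\mathbf z):=\mathrm E[\phi\,|\,\mathbf Z(\mathbf b)=\mathbf z],\qquad r_0:=\sqrt{c_\alpha s_n},\qquad\phi_0(\mathbf z):=I[|\mathbf z_2|>r_0].$$
By Lemma 2.3 and (2.2), $\int(\bar\phi-\phi_0)\,d\nu\le C\varepsilon_n$, and it suffices to prove that $\int(\bar\phi-\phi_0)L\,d\nu\le C\varepsilon_n$.

The vector $\boldsymbol\vartheta_\circ$ is uniform on a sphere of $\mathbb R^q$. Thus
$$\operatorname{av}\exp(\boldsymbol\vartheta_\circ'\mathbf z_2-s_n|\boldsymbol\vartheta_\circ|^2/2)=L_0(|\mathbf z_2|),$$
where $\log L_0$ is convex and strictly increasing on $[0,\infty)$. In particular, $|\log L_0(r)-\log L_0(r_0)|\ge|r-r_0|/C$. Moreover,
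$$|\log L(\mathbf z)-\log L_0(|\mathbf z_2|)|\le Cn^{-1/2}(1+|\mathbf z|).$$

The function $(\bar\phi-\phi_0)(L-L_0(r_0))$ can therefore be positive only where
$$\big||\mathbf z_2|-r_0\big|\le Cn^{-1/2}(1+|\mathbf z_4|).$$
On that set it is at most $Cn^{-1/2}e^{C|\mathbf z|}$. Its integral against the positive part of $\nu$ is then at most $C/n$. The negative part of $\nu$ lives on $\{|\mathbf z|\ge n^{1/6}/C\}$ and contributes $o(1/n)$. Adding $L_0(r_0)\int(\bar\phi-\phi_0)\,d\nu$ gives the result. □

PROOF OF PROPOSITION 3.3. Put
$$T:=|\mathbf Z_2(\mathbf a)|^2/s(\mathbf a)=|\mathbf Z_2(\bar{\mathbf a})|^2/s(\bar{\mathbf a}).$$
By Lemma 2.2 and (2.2), the null distribution function of $T$ is within $O(1/n)$ of that of $\chi^2_q$. Its exact critical value is thus $c_\alpha+O(1/n)$. By Lemma 2.3(ii),
$$\mathrm P_{\mathbf H}[T>c]=\Pi(s_n,c)+O(\varepsilon_n)$$
uniformly for $c$ near $c_\alpha$. Part (i) follows.

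In (ii), the test rejects when $T>c_\alpha s_0/s(\mathbf a)$. By (A.7), it remains to show that
$$ns_0-|\mathbf a|^2\sim\tfrac12\log^2n.\tag{A.8}$$
Let $g(x)$ be the upper $x$-quantile of the gamma law, and put $g_1:=-(g^2)'\ge0$. Then $g(1)=0$ and $g_1(x)\sim2x^{-1}\log(1/x)$ as $x\to0$. With $N=n+1$, Fubini's theorem gives
$$Ns_0-|\mathbf a|^2=\int_0^1g_1(x)\,(Nx-\lfloor Nx\rfloor)\,dx.$$
The interval $(0,1/N)$ contributes $O(\log n)$, and $(x_0,1)$ contributes $O(1)$ for each fixed $x_0>0$. The function $2x^{-1}\log(1/x)$ is monotone, and $Nx-\lfloor Nx\rfloor$ has mean $1/2$ over each period. The integral of their product over $(1/N,x_0)$ is therefore $\frac12\log^2N+O(\log N)$. Letting $x_0\to0$ proves (A.8). □

**A.5. Proofs of Propositions 4.1 and 4.2.**

PROOF OF PROPOSITION 4.1. All procedures considered are scale-invariant, so we may take equality in (1.1). Put $x_i:=\mathbf U_i'\mathbf H\mathbf U_i$ and $\varphi:=(2\psi-\psi')/8$. For small $t$, the log-likelihood ratio of $\mathbf X_i$ at $\boldsymbol\Sigma^{-1}=\mathbf I_k-t\mathbf H$ is
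$$\begin{aligned}&\tfrac12\log\det(\mathbf I_k-t\mathbf H)-\varrho\big(Y_i+\tfrac12\log(1-tx_i)\big)+\varrho(Y_i)\\&\qquad=tS_i+t^2B_i+t^3D_i+O\big(t^4(1+\Psi(Y_i))\big),\end{aligned}\tag{A.9}$$
where
$$S_i:=\tfrac12\psi(Y_i)x_i,\qquad B_i:=\varphi(Y_i)x_i^2-\tfrac14\|\mathbf H\|^2,\qquad|D_i|\le C(1+\Psi(Y_i)).$$

The density of $Y_1$ is proportional to $e^{ky-\varrho(y)}$. Omitting the argument $Y_1$, integration by parts gives $\mathrm E\psi=k$, $\mathrm E\psi'=\operatorname{Var}\psi>0$ and $\mathrm E\varphi'=\operatorname{Cov}(\varphi,\psi)$. With $\mu:=\mathrm Ex_1^2=2\|\mathbf H\|^2/(k(k+2))$, we obtain $\mathrm EB_i=-\lambda/2$.

Let $\ell_\pm$ be the likelihood ratios at $\pm\mathbf H$ of $m=\lceil n-c_1\sqrt n\rceil$ complete observations, where $c_1\ge0$. Put $W:=n^{-1/2}\sum_{i\le m}(B_i-\mathrm EB_i)$. By (A.9) and the exponential moment in Assumption (A), $\ell_\pm$ are bounded in $L^2$, and
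$$\sqrt{\ell_+\ell_-}=e^{-\lambda/2}\big\{1+n^{-1/2}(W+c_1\lambda/2)\big\}+O_{L^1}(1/n),\tag{A.10}$$
$$z^*:=\tfrac12\log(\ell_+/\ell_-)=n^{-1/2}\sum_{i\le m}S_i+O_{L^4}(n^{-1/2}).\tag{A.11}$$
If $I$ indicates that a procedure announces a number $z$, its total gain is
$$2\,\mathrm E\Big[I\Big(e^{-\lambda/2}-\sqrt{\ell_+\ell_-}\,\cosh(z-z^*)\Big)\Big].\tag{A.12}$$

*Signed-rank procedures.* Take $c_1=0$ and write $W=W_1+W_2$, where
$$W_1:=n^{-1/2}\sum\varphi(Y_i)(x_i^2-\mu),\qquad W_2:=\mu\,n^{-1/2}\sum(\varphi(Y_i)-\mathrm E\varphi).$$
The centered variable $W_2$ depends only on the ordered distances, so it is independent of $I$. Since $\cosh\ge1$, (A.10) and (A.12) bound the total gain, uniformly over signed-rank procedures, by
$$\frac{2e^{-\lambda/2}}{\sqrt n}\,\mathrm E\max(-W_1,0)+O(1/n)=\frac{2e^{-\lambda/2}}{\sqrt n}\Big(\frac{\sigma_1}{\sqrt{2\pi}}+o(1)\Big),\tag{A.13}$$
where $\sigma_1^2:=\mathrm E\varphi^2\cdot\operatorname{Var}(x_1^2)$.

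*A scale-invariant procedure.* Let $\varphi_\perp$ be the residual of the linear regression of $\varphi(Y_1)$ on $1$ and $\psi(Y_1)$, and put $\sigma_2^2:=\mu^2\mathrm E\varphi_\perp^2$.

If $\sigma_2=0$, then $\psi'$ is an affine function of $\psi$. In that case $\varrho$ is either a quadratic polynomial or of the form $\beta_0+\beta_1y+\beta_2e^{\beta_3y}$. As $f$ defines a density and $\varrho$ has a finite limit at $-\infty$, only the second form is possible, with $\beta_1=0$ and $\beta_2,\beta_3>0$. This is the excluded power-exponential case. Hence $\sigma_2>0$.

Let $\check\tau$ be the sample median of $Y_1,\dots,Y_m$ minus the population median. Define
$$\hat\tau:=\check\tau+\frac{\sum(\psi(Y_i-\check\tau)-k)}{m\operatorname{Var}\psi},\qquad\hat z:=\frac1{2\sqrt n}\sum\psi(Y_i-\check\tau)x_i,$$
$$\hat W:=n^{-1/2}\sum\big(\varphi(Y_i-\hat\tau)x_i^2-\mu\,\mathrm E\varphi\big).$$
Announce $\hat z$ if $\hat W<0$ and $|\hat z|\le A$, and abstain otherwise. This procedure is scale-invariant.

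By Hoeffding's inequality, $|\check\tau|\le n^{-1/3}$ outside an event of probability at most $Ce^{-n^{1/3}/C}$. Conditioning on the $Y_i$ and using (A.11), we obtain
$$\big\|(\hat z-z^*)I[|\check\tau|\le n^{-1/3}]\big\|_4=O(n^{-1/3}).$$
We have $\cosh y-1\le\min(y^2,1)\cosh y$. Also,
$$I\sqrt{\ell_+\ell_-}\cosh(\hat z-z^*)\le e^A(\ell_++\ell_-),$$
which is bounded in $L^2$. Replacing the hyperbolic cosine by one in (A.12) therefore causes an error $O(n^{-2/3})$. The total gain is
$$\frac{2e^{-\lambda/2}}{\sqrt n}\big(\mathrm E[-(W+c_1\lambda/2)I]+o(1)\big).\tag{A.14}$$

Taylor's formula gives $\sqrt n\,\hat\tau=n^{-1/2}\sum(\psi(Y_i)-k)/\operatorname{Var}\psi+o_{\rm P}(1)$, and then
$$\hat W=W-\mu\,\mathrm E[\varphi']\sqrt n\,\hat\tau+o_{\rm P}(1)=W_1+\mu\,n^{-1/2}\sum\varphi_\perp(Y_i)+o_{\rm P}(1).$$
Thus $(W,\hat W,\hat z)$ has a centered normal limit, in which both the variance of $\hat W$ and its covariance with $W$ equal $\sigma_1^2+\sigma_2^2$. Since $W$ is bounded in $L^2$, the expectation in (A.14) converges. As $A\to\infty$ and $c_1\to0$, its limit tends to
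$$\sqrt{(\sigma_1^2+\sigma_2^2)/(2\pi)}>\sigma_1/\sqrt{2\pi}.$$
Comparison with (A.13), for $A$ large and $c_1>0$ small, completes the proof. □

PROOF OF PROPOSITION 4.2. Write $\delta_n:=\delta(\mathcal R^{(n)},\mathcal E_n^{(n)})$, and first let $f$ be power-exponential. The proof of Proposition 2.1, with $m=n$, gives $\delta_n\le C(\varepsilon_n+|s_0-s_n|)=O(\log n/n)$.

Conversely, some signed-rank test reproduces $\pi_n$ to within $\delta_n+1/n$. Multiplying it by a constant to obtain level $\alpha$ changes its power by at most $C(\delta_n+1/n)$. Propositions 3.1(i) and 3.2 then give $d_n/n\le C(\delta_n+\varepsilon_n)$, which is the lower bound.

For other $f$, the lower bound follows from Proposition 4.1, since the gains (4.1) are bounded and observations may be discarded.

Finally, let $f$ be a Student density. The quantile function $K$ of $\psi(Y_1)$ is a multiple of a beta quantile function, so it satisfies (A.1). Let $\ell$ be the likelihood ratio of $n$ complete observations, and put
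$$\tilde\ell:=\exp\Big(\frac1{2\sqrt n}\sum_iK\Big(\frac{R_i}{n+1}\Big)x_i-\frac\lambda2\Big).$$
By (A.2) and (A.9), $\|\log\ell-\log\tilde\ell\|_2=O(n^{-1/2})$, uniformly in $\mathbf H$. Both $\ell$ and $\tilde\ell$ are bounded in $L^2$, so $\|\ell-\tilde\ell\|_1=O(n^{-1/2})$. The signs and ranks are sufficient for the family of densities $\tilde\ell/\mathrm E\tilde\ell$. Hence $\delta_n=O(n^{-1/2})$. □
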